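\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Overlapped Arithmetic Codes Attain the Minimum Equivocation for Finite-State Sources Unless Two Strings Share an Interval or Two Encoders Share a Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An overlapped arithmetic code assigns possibly overlapping intervals to source symbols and relies on correlated data at the decoder to resolve the ambiguity. We determine how much ambiguity remains. Consider a source driven by an irreducible aperiodic finite Markov chain, with optional side information, and either one encoder or several encoders of pairwise distinct rates. For arbitrary real intervals, we compute the limiting equivocation per symbol. If no encoder maps two strings of equal length onto the same interval, this equivocation is the least that any codes of those rates can attain. In particular, it vanishes on the whole Slepian-Wolf region, where $o(n)$ extra parity bits then give vanishing block error. Neither the condition on intervals nor the condition on rates can be dropped. For the uniform binary code of any real rate $r\in(0,1)$, optimality in equivocation is equivalent to boundedness of the \emph{Hamming Distance Spectrum} (HDS) at every distance. Both hold if $2^r$ is transcendental, which confirms a conjecture of Fang on the HDS. Finally, take one encoder and a memoryless source whose symbols induce distinct laws of the side information. For almost every overlapping factor above the Slepian-Wolf limit, a tail of $t$ symbols makes the block error exponentially small in $t$, without parity bits. The main proof extends the method behind the recent solution of the exact overlaps conjecture.
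\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{uppose} that $k$ correlated sources $X_1,\dots,X_k$ are compressed by encoders that cannot communicate, and that one decoder sees all bitstreams together with side information $Y$. By the theorem of Slepian and Wolf \cite{SW}, extended to ergodic sources by Cover \cite{Cover}, the achievable rates for lossless recovery form the region
\begin{align}\label{eq:SW}
\sum_{i\in\cT}R_i\geq \bar H(X_\cT|X_{\cT^c},Y)\quad\text{for all }\cT\subseteq[k]\triangleq\{1,\dots,k\},
\end{align}
where $\bar H$ denotes entropy rate. We ask when arithmetic codes with overlapping intervals reach this region.

\subsection{Implementations of Slepian-Wolf Coding by Interval Overlapping}
Most practical Slepian-Wolf codes transmit syndromes of linear codes, as in \cite{Pradhan}. A different approach was introduced in \cite{GMO,Artigas}: enlarge the intervals of an arithmetic code, so that they overlap and the bitstream becomes shorter. It accommodates nonuniform sources directly and has been applied to hidden-Markov correlation \cite{FangHMM}. In practice, the last few symbols, called the tail, are coded without overlap, and parity checks may be added \cite{DALC}. Fang analyzed these codes through the \emph{Coset Cardinality Spectrum} (CCS) and the HDS \cite{Fang,FangBook}. In \cite{Fang}, he found that the HDS diverges at certain rates $r$, characterized divergence at distance $3$, and conjectured convergence at all distances when $2^r$ is transcendental.

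The point produced by the encoder of an infinite memoryless source has a self-similar law, so fractal geometry is relevant here. For example, the CCS of the uniform binary code is the density of a Bernoulli convolution; see \cite{CFMZ} for recent results on its existence. Hochman \cite{Hochman} computed the dimension of self-similar measures under an exponential separation condition. Under conditions of that kind there are versions for random measures \cite{SSS}, ergodic measures \cite{JR}, and diagonal self-affine systems \cite{Rapaport,ZFeng}. Varj\'u \cite{Varju} treated all transcendental Bernoulli convolutions. In 2026, OpenAI \cite{OpenAI} and, independently, Kittle and Kogler \cite{KK} removed the separation condition for self-similar measures on the line, proving the exact overlaps conjecture. In coding terms, their theorem concerns one encoder, a memoryless source, and no side information.

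\subsection{Motivations of This Paper}
The works above leave the following questions unanswered.
\begin{itemize}
\item The CCS and the HDS describe the sizes and shapes of cosets. For arbitrary real intervals, how much information does the bitstream deliver to a decoder that has correlated data?
\item Can separate encoders reach the points of \eqref{eq:SW} between its corners without time sharing?
\item What does divergence of the HDS mean for decoding, and is it the only obstruction?
\end{itemize}

\subsection{Contributions of This Paper}
Call a code \emph{free} if different strings of equal length have different intervals. We prove the following.
\begin{itemize}
\item For finite-state sources and encoders of pairwise distinct rates, we give an exact formula for the equivocation rate, with no assumption on the intervals (Theorem~\ref{thm:main}). Free codes attain the minimum possible value, which is zero throughout \eqref{eq:SW} (Corollary~\ref{cor:SW}).
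\item For one encoder, freeness is necessary and sufficient for reaching the Slepian-Wolf limit in equivocation. The same holds for symbol error when the source is memoryless and the side information separates its symbols (Theorem~\ref{thm:iff}). For the uniform binary code, freeness is equivalent to boundedness of the HDS at every distance (Theorem~\ref{thm:hds}).
\item For those memoryless sources, on any finite alphabet, and almost every overlapping factor above the limit, the block error decays exponentially in the tail length (Theorem~\ref{thm:block}). Here freeness alone is not enough (Proposition~\ref{prop:generic}).
\end{itemize}
All proofs are given, but several ideas are borrowed. Lemma~\ref{lem:quant} is a form of \cite[Lemma~2.2]{KK}. Lemma~\ref{lem:pairs} adapts the entropy inequalities of \cite{OpenAI,KK} to coordinates that contract at different speeds. Summing independent copies and bringing distant blocks to a common scale follow \cite{KK}, and conditioning on the contraction of each block follows \cite{SSS}. The additional ingredients are a martingale argument that handles the random environment created by side information and memory, and a random subgroup of $\R^k$ that identifies an encoder whose bitstream is fully informative.

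Sect.~\ref{sec:overview} fixes the setting. Sect.~\ref{sec:pair} and Sect.~\ref{sec:group} develop the two tools, and Sect.~\ref{sec:main} proves the main formula. Sect.~\ref{sec:hds} treats symbol error and the HDS, Sect.~\ref{sec:block} treats block error, and Sect.~\ref{sec:conc} concludes.

\section{Overview on Overlapped Arithmetic Codes}\label{sec:overview}
Logarithms are to base $2$, $h_2$ is the binary entropy function, $\|\cdot\|$ is the maximum norm, and $\fl{\cdot}$ acts on each coordinate. All alphabets are finite.

\begin{definition}[Overlapped Arithmetic Code]
A code on an alphabet $\cX$, $|\cX|\geq2$, assigns to each $x\in\cX$ an interval $[l_x,l_x+\rho_x)\subseteq[0,1)$ with $0<\rho_x<1$. A string $x^n$ is mapped onto $\cI(x^n)\triangleq[l(x^n),l(x^n)+\rho(x^n))$, where
\begin{align}\label{eq:l}
\rho(x^n)\triangleq\prod_{j=1}^n\rho_{x_j},\qquad l(x^n)\triangleq\sum_{j=1}^n\rho(x^{j-1})\,l_{x_j}.
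\end{align}
Its bitstream $M$ is the $N$-bit representation of $\lceil2^Nl(x^n)\rceil$, where $N=\lceil-\log\rho(x^n)\rceil$. Thus $M$ specifies a point of $\cI(x^n)$. The rate is $R\triangleq\E[-\log\rho_X]$. The code is \emph{free} if $x^n\mapsto\cI(x^n)$ is injective for every $n$.
\end{definition}

\begin{example}[Standard Codes]
Let $p$ be a positive probability mass function on an ordered alphabet, and put $c_x\triangleq\sum_{x'<x}p(x')/(1-p(x))$. The \emph{standard code} with overlapping factor $r$ has
\begin{align}\label{eq:std}
\rho_x=p(x)^r,\qquad l_x=c_x(1-p(x)^r).
\end{align}
Its rate is $rH(X)$ when $X\sim p$. For $r=1$ it is the ordinary arithmetic code. For $r>1$ the closures of its intervals are pairwise disjoint. The case $p=(1/2,1/2)$ is the \emph{uniform binary code} of \cite{Fang}. A code has a \emph{tail} of length $t$ if its last $t$ symbols use the ordinary arithmetic code; the other symbols form its \emph{body}.
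\end{example}

\begin{definition}[Finite-State Source]
A source is \emph{finite-state} if its output $(X_{1,j},\dots,X_{k,j},Y_j)$ at time $j$ is a fixed function of the state $\Xi_j$ of a stationary, irreducible, aperiodic Markov chain on a finite set.
\end{definition}

This class contains all memoryless sources, and $Y$ may be constant. Encoder $i$ applies its own code to $X_i^n$, obtaining an interval $\cI_i$ and a bitstream $M_i$ of rate $R_i$. A set used as a subscript denotes a tuple, as in $M_\cS=(M_i)_{i\in\cS}$.

\begin{definition}[Interval Entropy and Equivocation]
For $\cS\subseteq[k]$, define
\begin{align}
h(\cS)\triangleq\lim_{n\to\infty}\tfrac1nH(\cI_\cS|Y^n),\qquad
\Delta\triangleq\lim_{n\to\infty}\tfrac1nH(X_{[k]}^n|M_{[k]},Y^n).
\end{align}
\end{definition}

The first limit exists by subadditivity, because the intervals of two strings determine the interval of their concatenation. For free codes, $h(\cS)=\bar H(X_\cS|Y)$. The existence of the second limit is part of Theorem~\ref{thm:main}.

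\section{Pairing Probability}\label{sec:pair}
Suppose that quantizing a random vector leaves much of its entropy unresolved, while sums of its copies have little entropy. This section shows that its values can then be matched into close pairs at many different scales. Fix $0<a\leq b<1$.

\begin{definition}[Pairing Probability]
For a finitely supported random vector $B$ in $\R^k$, let
\begin{align}
v(B)\triangleq\max\Pr\{a<\|B-B'\|\leq1\},
\end{align}
where the maximum is over all couplings in which $(B,B')$ and $(B',B)$ have the same law. A sequence $(\Lambda_s)_{s\geq0}$ of diagonal matrices is \emph{admissible} if $\Lambda_0$ is the identity and every $\Lambda_s\Lambda_{s-1}^{-1}$ has diagonal entries in $[1/b,1/a]$.
\end{definition}

\begin{lemma}[Quantization of a Summand]\label{lem:quant}
Let $U,V,\Theta$ be independent, with $U,V$ real and finitely supported and $\Theta$ uniform on $[0,1]$. For an absolute constant $C_0$,
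\begin{align}
H(\fl{U+\Theta}\,|\,U+V,\Theta)\leq C_0\left(\E|U-\E U|+\E|V-\E V|\right).
\end{align}
\end{lemma}
\begin{proof}
Put $S=U+V$. The integer $\fl{U+\Theta}$ is determined by the indicators ${\bf 1}_{U<z}$ with $z\in\mathbb{Z}-\Theta$. Hence the left side is at most $\int_\R H({\bf 1}_{U<z}|S)\,dz$. By Chebyshev's inequality given $S$, this is at most $C_0\,\E\sqrt{{\rm Var}(U|S)}$, where $C_0=\int_\R h_2(\min(1/2,z^{-2}))\,dz<\infty$.

To bound the last expectation, we may assume $\E U=\E V=0$. Since $(U-S/2)^2=S^2/4-UV$, we have ${\rm Var}(U|S)\leq S^2/4+\E[\,|UV|\,|S]$. Jensen's inequality and independence give
\[
\E\sqrt{{\rm Var}(U|S)}\leq\tfrac12\E|S|+\sqrt{\E|U|\,\E|V|}\leq\E|U|+\E|V|.\qedhere
\]
\end{proof}

\begin{lemma}[Unresolved Entropy Forces Pairs]\label{lem:pairs}
Let $B_1,\dots,B_m$ be independent copies of $B$, with sum $S$. For every admissible sequence and every $s_0\geq0$,
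\begin{align}
H(B\,|\,\fl{\Lambda_{s_0}B})\leq\frac{H(S)}m+\frac{C_0km}{a(1-b)}\sum_{s\geq s_0}v(\Lambda_sB).
\end{align}
\end{lemma}
\begin{proof}
Let $\Theta_{s_0}=0$, and let $\Theta_s$, $s>s_0$, be independent and uniform on $[0,1]^k$. All entropies below are conditional on these vectors. Define $Q_s(x)\triangleq(\fl{\Lambda_qx+\Theta_q})_{s_0\leq q\leq s}$ and ${\bf Q}_s\triangleq(Q_s(B_1),\dots,Q_s(B_m))$. For large $s$, the map $Q_s$ separates the support of $B$. The chain rule therefore gives
\begin{align}\label{eq:chain}
mH(B\,|\,\fl{\Lambda_{s_0}B})-H(S)\leq H(B_1,\dots,B_m|{\bf Q}_{s_0},S)=\sum_{s>s_0}H({\bf Q}_s|{\bf Q}_{s-1},S).
\end{align}
Given ${\bf Q}_{s-1}$ and the earlier shifts, $B_1,\dots,B_m,\Theta_s$ are independent. Apply Lemma~\ref{lem:quant} to each coordinate of each $\Lambda_sB_j$, taking for $V$ the sum of the other copies in that coordinate. This bounds the $s$-th term of \eqref{eq:chain} by $C_0km^2\,\E\|\Lambda_s(B-B')\|$, where $B'$ is a conditionally independent copy of $B$ given $Q_{s-1}(B)$ and the earlier shifts.

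The pair $(B,B')$ is exchangeable, and $\|\Lambda_{s-1}(B-B')\|\leq1$. If $B\neq B'$, there is a last $q\geq s-1$ with $\|\Lambda_q(B-B')\|\leq1$. For this $q$, we have $\|\Lambda_q(B-B')\|>a$ and $\|\Lambda_s(B-B')\|\leq b^{q-s+1}/a$. Thus
\[
\E\|\Lambda_s(B-B')\|\leq\frac1a\sum_{q\geq s-1}b^{q-s+1}v(\Lambda_qB).
\]
Sum over $s>s_0$ and divide \eqref{eq:chain} by $m$.
\end{proof}

\section{Smoothing Group}\label{sec:group}
We first study a model in which interval lengths are known to the decoder and symbols are conditionally independent. Sect.~\ref{sec:main} reduces the coding problem to it.

\subsection{Definition of Smoothing Group}
\begin{definition}[Block Model]\label{def:model}
A block model consists of processes $W=(W_j)_{j\in\mathbb{Z}}$ and $(D_j)_{j\in\mathbb{Z}}$ and matrices $A_j=A(W_j)$ with the following properties.
\begin{itemize}
\item $W$ is stationary and ergodic, with a finite alphabet. The conditional law of $(W_j)_{j\leq-2}$ given $(W_j)_{j\geq0}$ is at least one half of its unconditional law.
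\item Each $A(w)$ is a $k\times k$ diagonal matrix with diagonal entries in $[a,b]$. The exponents $\chi_i\triangleq\E[-\log(A_0)_{ii}]$ are pairwise distinct.
\item Given $W$, the $D_j$ are independent and take values in a finite set $\mathcal{D}\subset\R^k$. The conditional law of $D_j$ is a fixed function of $W_j$.
\end{itemize}
\end{definition}

In this section, $O(1)$ denotes a quantity bounded in terms of the model only. Put $A_{p,q}\triangleq A_p\cdots A_q$ and $Z_{p,q}\triangleq\sum_{j=p}^qA_{j,q}^{-1}D_j$. This is the vector of left endpoints divided by interval lengths, the analogue of the $\ell$-function of \cite{Fang}. For $p\leq m<q$,
\begin{align}\label{eq:split}
Z_{p,q}=A_{m+1,q}^{-1}Z_{p,m}+Z_{m+1,q},\qquad A_{m+1,q}Z_{p,q}=Z_{p,m}+O(1).
\end{align}
For a set $\cS$ of coordinates, define
\begin{align}
E_n(\cS)\triangleq H(\fl{Z_{1,n}}_\cS|W),\quad
\alpha(\cS)\triangleq\lim_n\frac{E_n(\cS)}n,\quad
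\eta(\cS)\triangleq\lim_n\frac{H((Z_{1,n})_\cS|W)}n.
\end{align}
We omit $\cS$ when $\cS=[k]$. The limit $\eta(\cS)$ exists by subadditivity. By \eqref{eq:split}, given $W$, the vector $\fl{Z_{1,n+T}}$ determines $\fl{Z_{1,n}}$ up to $O(1)$ possibilities. Given $Z_{1,n}$ as well, it determines $\fl{Z_{n+1,n+T}}$ up to $O(1)$ possibilities. Hence $E_{n+T}\geq E_n+E_T-O(1)$, and likewise for each $\cS$, so $\alpha(\cS)$ exists too.

\begin{definition}[Smoothing Group]
For a time $m$, let $\cV_m=\cV_m(W)$ be the set of $u\in\R^k$ with the following property. For every $q\leq m$ and every independent nondegenerate Gaussian vector $G$, the total variation distance between the conditional law of
\begin{align}\label{eq:past}
G+\sum_{j=p}^qA_{j,m}^{-1}D_j
\end{align}
given $W$ and its translate by $u$ tends to $0$ as $p\to-\infty$.
\end{definition}

\begin{remark}[Properties of Smoothing Group]
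The triangle inequality shows that $\cV_m$ is a group. For fixed $G$, the distance is continuous in $u$ uniformly in $p$, so $\cV_m$ is closed. Adding an independent summand cannot increase the distance. It therefore suffices to test countably many $G$, which gives measurability, and to test only very negative $q$. Since an invertible linear map preserves total variation and nondegenerate Gaussians, it follows that
\begin{align}\label{eq:equiv}
\cV_{-s}=A_{-s+1,0}\,\cV_0\qquad(s\geq1).
\end{align}
\end{remark}

\subsection{Structure of Smoothing Group}
\begin{lemma}[Nontriviality]\label{lem:nontriv}
If $\alpha<\eta$, then $\cV_0\neq\{0\}$ almost surely.
\end{lemma}
\begin{proof}
This is where Lemma~\ref{lem:pairs} is used. The argument is given in Appendix~\ref{app:nontriv}.
\end{proof}

\begin{lemma}[Existence of a Smooth Axis]\label{lem:axis}
If $\cV_0\neq\{0\}$ almost surely, there is a nonrandom $i$ such that $\cV_0$ almost surely contains the coordinate axis $\R{\bf e}_i$.
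\end{lemma}
\begin{proof}
Let $\phi_m\triangleq\min_i\sup_{|\tau|\leq1}{\rm dist}(\tau{\bf e}_i,\cV_m)$. Take $0\neq u\in\cV_0$ and put $u_s=A_{-s+1,0}u$, which lies in $\cV_{-s}$ by \eqref{eq:equiv}. By the ergodic theorem, a nonzero $i$-th coordinate of $u_s$ has size $2^{-s\chi_i+o(s)}$. As the exponents are distinct, $u_s\to0$ and its direction tends to a coordinate axis. The integer multiples of $u_s$ belong to $\cV_{-s}$, so $\phi_{-s}\to0$ almost surely.

All $\phi_m$ have the same law, so $\phi_0=0$ almost surely. Being a closed group, $\cV_0$ then contains an axis. By \eqref{eq:equiv}, the event $\R{\bf e}_i\subseteq\cV_0$ is shift invariant for each $i$. By ergodicity, one of these events has probability one.
\end{proof}

\begin{lemma}[Entropy along a Smooth Axis]\label{lem:sat}
If $\R{\bf e}_i\subseteq\cV_0$ almost surely, then $\alpha\geq\chi_i+\alpha([k]\setminus\{i\})$.
\end{lemma}
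\begin{proof}
Fix $T\geq1$. For $n>T$, write $Z=Z_{1-n,0}$ and $Z^-=Z_{1-n,-T}$. Given $W$, let $V$ be independent of everything else and uniform on the integers in $[0,1/(A_{1-T,0})_{ii})$. Then $H(V|W)\geq T\chi_i$. Let $G$ be an independent standard Gaussian vector, and put $Q=\fl{Z+G}$ and $P=\fl{Z}+V{\bf e}_i$.

The variable $V$ takes at most $a^{-T}+1$ values. By hypothesis, the laws of $Q+V{\bf e}_i$ given $W$ and these different values merge in total variation as $n\to\infty$. By bounded convergence,
\[
H(Q+V{\bf e}_i|W)-H(Q|W)=I(V;Q+V{\bf e}_i|W)\to0.
\]
Since $Q-\fl Z$ has entropy $O(1)$, we obtain $H(P|W)\leq E_n+O(1)$ for large $n$.

On the other hand, $A_{1-T,0}P=Z^-+O(1)$ by \eqref{eq:split}. Hence
\begin{align*}
H(P|W)&\geq E_{n-T}+H(P|Z^-,W)-O(1)\\
&\geq E_{n-T}+H(P_{[k]\setminus\{i\}}|Z^-,W)+H(P_i|Z,Z^-,W)-O(1)\\
&\geq E_{n-T}+E_T([k]\setminus\{i\})+T\chi_i-O(1).
\end{align*}
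As $\liminf_n(E_n-E_{n-T})\leq T\alpha$, we get $T\alpha\geq E_T([k]\setminus\{i\})+T\chi_i-O(1)$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{theorem}[Quantized Entropy of Block Model]\label{thm:model}
Every block model satisfies $\alpha\geq\min_{\cS\subseteq[k]}\{\eta(\cS)+\sum_{i\notin\cS}\chi_i\}$.
\end{theorem}
\begin{proof}
Restricting to the coordinates in a nonempty set $\cS$ gives another block model. By the three lemmas, either $\alpha(\cS)\geq\eta(\cS)$, or $\alpha(\cS)\geq\chi_i+\alpha(\cS\setminus\{i\})$ for some $i\in\cS$. Start from $[k]$ and remove coordinates until the first alternative holds. It does hold for the empty set.
\end{proof}

\section{Bridging Equivocation with Interval Entropy}\label{sec:main}
\begin{theorem}[Exact Equivocation]\label{thm:main}
Let a finite-state source be compressed by $k\geq1$ arbitrary overlapped arithmetic codes with pairwise distinct rates. Then
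\begin{align}\label{eq:main}
\lim_{n\to\infty}\frac1nH(M_{[k]}|Y^n)=\min_{\cS\subseteq[k]}\Big\{h(\cS)+\sum_{i\notin\cS}R_i\Big\},
\end{align}
and $\Delta$ equals $\bar H(X_{[k]}|Y)$ minus this minimum. For one encoder, $\Delta=\bar H(X|Y)-\min\{R,h\}$, where $h=h(\{1\})$.
\end{theorem}
\begin{proof}
The tuple $M_\cS$ is a function of $\cI_\cS$. The length of $M_i$ takes $O(n)$ values and has mean at most $nR_i+1$, so $H(M_i)\leq nR_i+O(\log n)$. This proves the upper bound in \eqref{eq:main}.

For the lower bound, cut time into blocks $(j-1)L+1,\dots,jL$. Take $L$ so large that every $L$-step transition probability of the reversed chain is at least half the stationary probability of its target. Encode block $j$ by itself with each of the $k$ codes. Let $D_j$ be the vector of left endpoints, and let $A_j$ be the diagonal matrix of interval lengths. Let $W_j$ consist of $\Xi_{(j-1)L}$, $\Xi_{jL}$, $A_j$, and the side information of block $j$.

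Given the states at all multiples of $L$, the blocks are independent. This remains true after conditioning each block on its own $W_j$. The process $W$ is ergodic because the chain is irreducible and aperiodic, and the choice of $L$ gives the lower bound required in Definition~\ref{def:model}. We thus have a block model with $\chi_i=LR_i$.

The matrix $A_j$ depends only on symbol counts, so $H(W_1,\dots,W_m|Y^{mL})=m\cdot O(\log L)$, with a constant independent of $L$. The intervals of the first $mL$ symbols are determined, coordinate by coordinate, by $Z_{1,m}$ and $W_1,\dots,W_m$. Therefore
\[
\eta(\cS)\geq Lh(\cS)-O(\log L).
\]
Now let $m=\fl{n/L}$. Each bitstream specifies a point in the interval of the first $mL$ symbols. Given $W$, the bitstreams therefore determine $\fl{Z_{1,m}}$ up to $2^k$ possibilities, and
\[
H(M_{[k]}|Y^n)\geq H(M_{[k]}|W)\geq E_m-k.
\]
By Theorem~\ref{thm:model}, the lower limit in \eqref{eq:main} is at least the right side minus $O(\log L)/L$. Let $L\to\infty$. The formula for $\Delta$ follows because $M_{[k]}$ is a function of $X_{[k]}^n$.
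\end{proof}

\begin{corollary}[Optimality of Free Codes]\label{cor:SW}
For a finite-state source and free codes with pairwise distinct rates,
\begin{align}\label{eq:opt}
\Delta=\max_{\cT\subseteq[k]}\Big\{\bar H(X_\cT|X_{\cT^c},Y)-\sum_{i\in\cT}R_i\Big\}.
\end{align}
No separate encoders of these rates have a smaller equivocation rate. In particular, $\Delta=0$ if and only if \eqref{eq:SW} holds. In that case, appending $o(n)$ suitable parity bits to each bitstream makes the block error probability tend to $0$.
\end{corollary}
\begin{proof}
Insert $h(\cS)=\bar H(X_\cS|Y)$ into Theorem~\ref{thm:main} and put $\cT=\cS^c$. Any separate encoders of these rates satisfy $H(M_{[k]}|Y^n)\leq H(X_\cS^n|Y^n)+n\sum_{i\notin\cS}R_i+o(n)$, so \eqref{eq:opt} is a lower bound for them.

If $\Delta=0$, choose integers $\kappa_n=o(n)$ with $\kappa_n/(1+H(X_{[k]}^n|M_{[k]},Y^n))\to\infty$. At most $2^{\kappa_n}$ tuples have posterior probability at least $2^{-\kappa_n}$. By Markov's inequality, the true tuple is among them with probability tending to $1$. Let each encoder append $2\kappa_n$ random parities of a fixed-length binary representation of its string. Some wrong tuple in the list passes all checks with probability at most $2^{-\kappa_n}$. A fixed choice of parities does at least as well as the average.
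\end{proof}

\begin{example}[Failure at Equal Rates]
Consider a memoryless source without side information in which $X_1$ is a uniform bit and $X_2$ is obtained by flipping it with probability $\varepsilon$. Let both encoders use the uniform binary code of rate $r$. By \eqref{eq:l}, $M_1$ and the integer differences $X_{2,j}-X_{1,j}$ determine $M_2$ up to $O(1)$ possibilities. Each difference has entropy $h_2(\varepsilon)+\varepsilon$, so the equivocation is at least $n(1-r-\varepsilon)-O(1)$.

For $r=0.8$ and $\varepsilon=0.05$, the rates lie strictly inside \eqref{eq:SW} and the codes are free by Theorem~\ref{thm:hds} below. Nevertheless, at least $0.15$ bit per symbol is lost. Raising one rate to any rational number in $(0.8,1)$ gives $\Delta=0$.
\end{example}

\section{Bridging the Slepian-Wolf Limit with HDS}\label{sec:hds}
From now on there is one encoder, and $X_j$ denotes its $j$-th symbol.

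\subsection{Necessary and Sufficient Condition for Optimality}
\begin{definition}[Separating Source]
A memoryless source $(X,Y)$ is \emph{separating} if every $x\in\cX$ has positive probability and the laws $p(\cdot|x)$ of $Y$ given $X=x$ are pairwise distinct. For binary $X$, this means $I(X;Y)>0$.
\end{definition}

\begin{lemma}[Concentration of Candidates]\label{lem:good}
Fix a free code, a separating source with $H(X|Y)<R$, and $\delta>0$. There are $c,C>0$ such that, for every length $K$ and every tail length, there are sets $\mathcal{G}(u,y^K)\subseteq\cX^K$ with the following properties.
\begin{itemize}
\item The interval of every member contains $u$, and any two members differ in fewer than $\delta K$ positions.
\item If $U\in\cI(X^K)$ is conditionally independent of $Y^K$ given $X^K$, then $\Pr\{X^K\notin\mathcal{G}(U,Y^K)\}\leq C2^{-cK}$.
\item The set can be found with at most $C^K$ arithmetic operations on real numbers.
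\end{itemize}
\end{lemma}
\begin{proof}
The sets are constructed from Corollary~\ref{cor:SW} in Appendix~\ref{app:good}.
\end{proof}

\begin{theorem}[Classification of Optimal Codes]\label{thm:iff}
For one overlapped arithmetic code, the following are equivalent.
\begin{enumerate}
\item The code is free.
\item $\Delta=0$ for every finite-state source with $\bar H(X|Y)\leq R$.
\item For every separating source with $H(X|Y)<R$ and every $\delta>0$, some decoder makes fewer than $\delta n$ symbol errors, except with probability exponentially small in $n$.
\end{enumerate}
If the code is not free, then for every memoryless source with $p(x,y)>0$ for all $x,y$, both $\Delta$ and the expected symbol error rate are bounded away from zero.
\end{theorem}
\begin{proof}
Statement 1 implies 2 by Corollary~\ref{cor:SW}. It implies 3 by Lemma~\ref{lem:good}: output any member of $\mathcal{G}(U,Y^n)$, where $U$ is the point specified by the bitstream.

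Suppose that different strings $\sigma,\sigma'$ of length $d$ have the same interval, and that the source is memoryless with $p(x,y)>0$ everywhere. Cut $X^n$ into blocks of length $d$. Let an oracle reveal everything except which of $\sigma,\sigma'$ occurs in those blocks that equal one of them. The bitstream is a function of the revealed data. Given these data and $Y^n$, the hidden choices are independent, with probabilities bounded away from $0$ and $1$. Their expected number is linear in $n$, which proves the last assertion. A sufficiently low-noise source of full support is separating and has $H(X|Y)<R$, so 2 and 3 both fail.
\end{proof}

\subsection{Convergence of HDS}
For the uniform binary code, the HDS $\psi(d;n)$ is the expected number of strings at Hamming distance $d$ from a uniform $X^n$ that have the same bitstream. In \cite{Fang}, it is called convergent if it stays finite as $n\to\infty$.

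\begin{theorem}[Operational Meaning of Convergence]\label{thm:hds}
For the uniform binary code of any real rate $r\in(0,1)$, the statements of Theorem~\ref{thm:iff} are equivalent to each of the following.
\begin{itemize}
\item $\sup_n\psi(d;n)<\infty$ for every $d$.
\item $\beta\triangleq2^r$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$.
\end{itemize}
They all hold if $2^r$ is transcendental or $r$ is rational.
\end{theorem}
\begin{proof}
For strings $x^n,\tilde x^n$, put $P(z)=\sum_j(x_j-\tilde x_j)z^{n-j}$. Then $l(x^n)-l(\tilde x^n)=(\beta-1)\beta^{-n}P(\beta)$. Thus freeness is equivalent to the condition on roots, and equal bitstreams force $(\beta-1)|P(\beta)|<1$.

Assume the condition on roots, and suppose that infinitely many $P$ with $d$ nonzero coefficients satisfy this inequality. Their degrees are unbounded. Pass to a subsequence along which the degrees tend to infinity, the signs are fixed, and the distance of each exponent from the degree is constant or tends to infinity. Then $\beta^{-\deg P}P(\beta)\to Q(1/\beta)$ for a nonzero polynomial $Q$ with coefficients in $\{0,\pm1\}$. This limit is nonzero, so $|P(\beta)|\to\infty$, a contradiction. Hence there are finitely many such $P$, and their number bounds $\psi(d;n)$.

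Conversely, suppose that $P(\beta)=0$ and that $P$ has $d\geq1$ nonzero coefficients, all $\pm1$. Each shift of $P$ that fits into the block can be subtracted from $X^n$, leaving a binary string, with probability $2^{-d}$. Hence $\psi(d;n)\geq2^{-d}(n-\deg P)\to\infty$.

Finally, nonzero roots of such polynomials are algebraic units. Neither a transcendental number nor a positive rational power of $2$ is an algebraic unit.
\end{proof}

\section{Block Error of Tailed Codes}\label{sec:block}
\subsection{Exponential Decay in Tail Length}
Lemma~\ref{lem:good} leaves only candidates close to the source string. To exclude them, consider the standard code \eqref{eq:std} with $K$ symbols, of which $t<K$ form the tail, and let $X^K$ be memoryless with law $p$. Let $\pi_{K,t}(r,\delta)$ be the probability that there is a string $x^K$ with $x_1\neq X_1$ that differs from $X^K$ in fewer than $\delta K$ positions and whose interval meets $\cI(X^K)$.

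\begin{lemma}[Rarity of Close Candidates]\label{lem:rare}
Fix $p$. The standard code is free for all but countably many $r\in(0,1)$. For Lebesgue-almost every $r\in(0,1)$, there are $\delta,c,C>0$ such that $\pi_{K,t}(r,\delta)\leq C2^{-cK}$ for all $0\leq t<K$.
\end{lemma}
\begin{proof}
We treat $r$ as a complex variable; the details are in Appendix~\ref{app:rare}.
\end{proof}

\begin{theorem}[Block Error for Almost Every Overlapping Factor]\label{thm:block}
Fix $p$. For almost every $r\in(0,1)$, the following holds for every separating source with $X\sim p$ and $H(X|Y)<rH(X)$. There are $c,C>0$ such that, for all $n>t\geq0$, the standard code of length $n$ with a tail of length $t$ can be decoded with block error probability at most $C2^{-ct}$. Error probability at most $C2^{-ct}+1/n$ is attained with a number of real arithmetic operations polynomial in $n$. The expected bitstream length is at most $(rn+(1-r)t)H(X)+1$.
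\end{theorem}
\begin{proof}
Take $r$ and $\delta$ from Lemma~\ref{lem:rare}, with the code free, and choose a window length $K^*$. Let $U$ be the point specified by the bitstream. Decode the body from left to right. If $X^j$ has been decoded correctly, put $K=\min(n-j,K^*)$ and $U_j=(U-l(X^j))/\rho(X^j)$. The point $U_j$ is a function of $X^n$ and lies in the interval of $(X_{j+1},\dots,X_{j+K})$. Output the first symbol of any member of $\mathcal{G}(U_j,(Y_{j+1},\dots,Y_{j+K}))$.

By Lemma~\ref{lem:good} and Lemma~\ref{lem:rare}, the first error occurs at this step with probability at most $C2^{-cK}$. Once the body is known, $U$ determines the tail. Summing over $0\leq j<n-t$ and enlarging $C$, the block error probability is at most $C2^{-ct}+Cn2^{-cK^*}$. Let $K^*\to\infty$ for the first assertion. For the second, take $K^*=O(\log n)$ with a sufficiently large constant. The length bound follows from the definition of $N$.
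\end{proof}

\begin{proposition}[Freeness Is Insufficient for Block Error]\label{prop:generic}
Fix a memoryless source with uniform binary $X$ and $p(x,y)>0$ for all $x,y$. There is a dense $G_\delta$ set of $r\in(0,1)$ for which the uniform binary code is free, but its least block error probability over all decoders and all tail lengths $t\leq n/2$ has upper limit $1$.
\end{proposition}
\begin{proof}
The non-free rates are countable. They are also dense: if we truncate the greedy expansion $1=\sum_j\epsilon_j\beta^{-j}$, $\epsilon_j\in\{0,1\}$, the roots of the truncated equations tend to $\beta$.

Fix a non-free rate $r_0$, and use the oracle of Theorem~\ref{thm:iff}, hiding choices only in the first $n/2$ positions. Without the bitstream, the probability of guessing $X^n$ from the oracle and $Y^n$ is exponentially small. For fixed $n$ and $r$ near enough to $r_0$, strings with the same oracle data have intervals of equal length whose endpoints differ by less than $2^{-n}$. Their bitstreams take at most two values, so the bitstream at most doubles the success probability. Consequently, for each $q$, there is a dense open set of rates at which the error exceeds $1-1/q$ for some $n\geq q$ and all $t\leq n/2$. Intersect these sets and remove the non-free rates.
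\end{proof}

\subsection{Summary on Achievability}
Table~\ref{tab:sum} lists the conditions under which we have shown that the Slepian-Wolf limit is reached.

\begin{table}[!ht]
\centering\small
\caption{A Summary on Achievability of the Slepian-Wolf Limit}\label{tab:sum}
\begin{tabular}{l||l||l||l}
\hline
Criterion & Source & Codes & cf.\\
\hline\hline
Equivocation & finite-state & $k$ free codes, distinct rates & Corollary~\ref{cor:SW}\\
Block error, $o(n)$ parity bits & finite-state & $k$ free codes, distinct rates & Corollary~\ref{cor:SW}\\
Symbol error & separating & one free code & Theorem~\ref{thm:iff}\\
Block error, tail only & separating & one standard code, almost every $r$ & Theorem~\ref{thm:block}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
For finite-state sources and pairwise distinct rates, we have expressed the equivocation of arbitrary overlapped arithmetic codes through their rates and interval entropies. In this setting, only an exact coincidence of intervals can make the equivocation rate suboptimal. For the uniform binary code, such a coincidence is precisely what a divergent HDS detects.

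Three problems remain. First, the proofs give no rate of convergence and no explicit error exponents. Second, encoders of equal rate and general ergodic sources are not covered by Theorem~\ref{thm:main}. Third, we have not characterized the individual overlapping factors at which a tail alone gives vanishing block error.

\appendices
\section{Proof of Lemma~\ref{lem:nontriv}}\label{app:nontriv}
\subsection{Pairs in One Block}
Let $B_w$ have the law of $Z_{1,n}$ given $(W_1,\dots,W_n)=w$. Write $\E_w$ for the average over the stationary law of $w$, and put $\bar v_n(\Lambda)\triangleq\E_w v(\Lambda B_w)$. Let $s_0=s_0(n)=\lceil\epsilon n\rceil$. For every admissible sequence,
\[
H(\fl{\Lambda_{s_0}B_w})\leq H(\fl{B_w})+k\log(a^{-s_0}+2).
\]
Fix $\epsilon>0$ small enough. Then, for all large $n$,
\[
\E_wH(B_w\,|\,\fl{\Lambda_{s_0}B_w})\geq(\eta-\alpha)n/2.
\]
A sum of $m$ copies of $B_w$ is determined by how often each element of $\mathcal{D}$ occurs at each position. Its entropy is therefore at most $n|\mathcal{D}|\log(m+1)$. Fix $m$ with $|\mathcal{D}|\log(m+1)/m\leq(\eta-\alpha)/4$. Lemma~\ref{lem:pairs} gives a constant $c>0$ such that, for all large $n$ and \emph{every} admissible sequence,
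\begin{align}\label{eq:many}
\sum_{s=s_0}^{s_1}\bar v_n(\Lambda_s)\geq c(n+1).
\end{align}
Here $s_1=s_1(n)$ is finite and independent of the sequence. Indeed, the $B_w$ have only finitely many differences, and $\Lambda_s$ expands each by at least $b^{-s}$.

\subsection{Pairs at a Common Scale}
Let $\mathcal{F}_s$ be generated by $(W_j)_{j>-s}$, and take $\Lambda_s=A_{-s+1,0}^{-1}$. This sequence is admissible, and $\Lambda_s$ is $\mathcal{F}_s$-measurable. For $s_0\leq s\leq s_1$, define
\[
V_s\triangleq v(\Lambda_sB_w)\quad\text{with }w=(W_{-s-n},\dots,W_{-s-1}).
\]
Then $V_s\in[0,1]$ is $\mathcal{F}_{s+n+1}$-measurable. The first condition in Definition~\ref{def:model} gives $\E[V_s|\mathcal{F}_s]\geq\bar v_n(\Lambda_s)/2$. Since $e^{-x}\leq1-x/2$ on $[0,1]$,
\[
\E\left[\exp\left(\bar v_n(\Lambda_s)/4-V_s\right)\,\middle|\,\mathcal{F}_s\right]\leq1.
\]
Hence the product of these exponentials over one residue class of $s$ modulo $n+1$ has conditional mean at most $1$ given $\mathcal{F}_{s_0}$. The geometric mean of the $n+1$ products is at most their arithmetic mean. Together with \eqref{eq:many}, this yields
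\begin{align}
\E[e^{-T_n}|\mathcal{F}_{s_0}]\leq e^{-c/4},\qquad T_n\triangleq\frac1{n+1}\sum_{s=s_0}^{s_1}V_s.
\end{align}
Choose large $n_1<n_2<\cdots$ with $s_0(n_{q+1})>s_1(n_q)+n_q+1$. Successive conditioning gives $\E\exp(-\sum_{q\leq Q}T_{n_q})\leq e^{-cQ/4}$. Therefore $\sum_qT_{n_q}=\infty$ almost surely.

Fix such a $W$. For each $q$, choose a residue class on which $\sum V_s\geq T_{n_q}$, and keep the corresponding blocks $[-s-n_q,-s-1]$. All kept blocks are disjoint; list them as $I_1,I_2,\dots$. Put $F_\nu=\sum_{j\in I_\nu}A_{j,0}^{-1}D_j$. For the block indexed by $s$, this vector has the law of $A_{-s}^{-1}\Lambda_sB_w$. We can thus choose exchangeable couplings $(F_\nu,F'_\nu)$, independent of each other and of the digits outside the blocks, such that
\[
\sum_\nu\Pr\{a\leq\|F_\nu-F'_\nu\|\leq1/a\}=\infty.
\]
By compactness, there is a vector $u$ with $a\leq\|u\|\leq1/a$ such that
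\begin{align}\label{eq:near}
\sum_\nu\Pr\{\|F_\nu-F'_\nu-u\|<\zeta\}=\infty\quad\text{for every }\zeta>0.
\end{align}

\subsection{Invariance under Translation}
We show that $u\in\cV_0$. Fix $q\leq0$, a Gaussian vector $G$, an integer $J$, and $0<\zeta<a$. Consider the kept blocks contained in $[p,q]$. By \eqref{eq:near} and the second Borel-Cantelli lemma, with probability tending to $1$ as $p\to-\infty$, at least $J$ of them have $F_\nu-F'_\nu$ within $\zeta$ of $u$ or $-u$. This event depends only on the unordered pairs $\{F_\nu,F'_\nu\}$.

Condition on these unordered pairs, select the first $J$ such blocks, and condition also on all other contributions to the sum in \eqref{eq:past} with $m=0$. By exchangeability, \eqref{eq:past} is now a constant plus $G+\sum_{\nu=1}^J\xi_\nu u_\nu$, where the $\xi_\nu$ are independent fair bits and $\|u_\nu-u\|<\zeta$. Replacing each $u_\nu$ by $u$ changes this law by at most $C_GJ\zeta$ in total variation, where $C_G$ depends only on $G$. The binomial law of $\sum\xi_\nu$ is within $O(J^{-1/2})$ of its translate by $1$. By convexity of total variation, the distance in the definition of $\cV_0$ has upper limit at most $2C_GJ\zeta+O(J^{-1/2})$. Let $\zeta\to0$ and then $J\to\infty$. Hence $0\neq u\in\cV_0$.

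\section{Proof of Lemma~\ref{lem:good}}\label{app:good}
We use most of the side information to form a short list and reserve the rest to compare its members. As the source is separating,
\[
\gamma\triangleq\max_{x\neq x'}\sum_y\sqrt{p(y|x)p(y|x')}<1.
\]
Choose $J$ with $H(X|Y)+\log|\cX|/J<R$. Put $C_1=2+\log|\cX|$, and choose $\epsilon>0$ with $2^{C_1\epsilon}\gamma^{\delta/J}<1$. For $e\in[J]$, class $e$ consists of the positions congruent to $e$ modulo $J$. Let $y^{(e)}$ be the side information with that class deleted.

\subsection{Short Lists}
Group $J$ symbols into one. The resulting code is free, and its rate $JR$ exceeds the conditional entropy of a group even when one side-information symbol is deleted. By Corollary~\ref{cor:SW}, $H(X^m|M,Y^{(e)})=o(m)$ along multiples $m$ of $J$. Call a block $x^m$ \emph{good} for $e$ if its posterior probability, given its own bitstream and its own $y^{(e)}$, is defined and at least $2^{-\epsilon m}$. Otherwise call it \emph{bad}. By Markov's inequality, we can fix a large multiple $m$ of $J$ such that, for each $e$, a source block is bad with probability at most $\epsilon/2$.

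Cut the body into blocks of length $m$ and a shorter remainder. Let $\mathcal{L}_e$ be the set of strings whose interval contains $u$ and which have at most $\epsilon K/m$ blocks that are bad for $e$. It depends only on $u$ and $y^{(e)}$. The source blocks are independent, so Hoeffding's inequality gives $\Pr\{X^K\notin\mathcal{L}_e\}\leq2^{-c'K}$ for some $c'>0$ when $u=U$.

To count $\mathcal{L}_e$, first specify the positions and contents of the bad blocks, and the remainder. There are at most $2^{K/m}|\cX|^{\epsilon K+m}$ choices. Then go through the good blocks from left to right. The earlier symbols and $u$ determine a point in the interval of the current block. The bitstream of that block has $O(m)$ possible lengths and, for each length, at most three values compatible with this point. This leaves $O(m2^{\epsilon m})$ good blocks. Finally, the body and $u$ determine the tail. If $m$ was taken large enough,
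\begin{align}\label{eq:list}
|\mathcal{L}_e|\leq|\cX|^m\,2^{C_1\epsilon K}.
\end{align}

\subsection{Comparison within the Lists}
Let $\mathcal{G}(u,y^K)$ consist of the strings $x^K\in\bigcap_e\mathcal{L}_e$ such that
\begin{align}\label{eq:beat}
\prod_{j\equiv e}p(y_j|x_j)>\prod_{j\equiv e}p(y_j|\tilde x_j)
\end{align}
for every $e$ and every $\tilde x^K\in\mathcal{L}_e$ that differs from $x^K$ in at least $\delta K/J$ positions of class $e$. Two strings at distance at least $\delta K$ differ that often in some class, and they cannot both satisfy \eqref{eq:beat}. This proves the first property.

Given $X^K$, $U$, and $Y^{(e)}$, the list $\mathcal{L}_e$ is fixed, while the $Y_j$ of class $e$ are independent with laws $p(\cdot|X_j)$. By the Bhattacharyya bound, \eqref{eq:beat} fails for $x^K=X^K$ and a given $\tilde x^K$ with probability at most $\gamma^{\delta K/J}$. A union bound, \eqref{eq:list}, and the choice of $\epsilon$ give the second property. Exhaustive search over pairs of strings gives the third.

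\section{Proof of Lemma~\ref{lem:rare}}\label{app:rare}
Fix $r_0\in(0,1)$ and let $p_*=\max_xp(x)<1$. Take strings $x^K,\tilde x^K$ with different first symbols and a tail of length $t<K$. Regard $g(r)\triangleq l(x^K)-l(\tilde x^K)$ as an entire function of the overlapping factor of the body. By \eqref{eq:l} and \eqref{eq:std}, all such functions are bounded by one constant on the disc $|z-2|\leq2-r_0/2$, where each length factor has modulus at most $p_*^{r_0/2}$. They also satisfy a common positive lower bound on $|g(2)|$, because at $r=2$ the closed intervals of different first symbols are disjoint.

In particular, each $g$ has countably many zeros. After a common prefix is removed, any coincidence of intervals gives a zero of some $g$ with $t=0$. This proves the first assertion.

By Jensen's formula, $g$ has at most $D$ zeros $z_1,z_2,\dots$ in $|z-2|\leq2-3r_0/4$, counted with multiplicity, where $D\geq1$ depends only on $p$ and $r_0$. The quotient $g(z)/\prod_j(z-z_j)$ has no zero in this disc. It is uniformly bounded above by the maximum principle on the larger disc, and its modulus at $2$ is uniformly bounded below. Harnack's inequality then gives $|g(r)|\geq c_0\prod_j|r-z_j|$ on $[r_0,1]$, with a uniform $c_0>0$. Hence, uniformly in $g$,
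\begin{align}
{\rm Leb}\{r\in[r_0,1]:|g(r)|\leq\zeta\}\leq C\zeta^{1/D}.
\end{align}
If the two intervals meet and $r\in[r_0,1]$, then $|g(r)|\leq p_*^{r_0K}$. For $\delta<1/2$, each string has at most $2^{(h_2(\delta)+\delta\log|\cX|)K}$ strings within distance $\delta K$. The law of $X^K$ does not depend on $r$, so Fubini's theorem gives, for small enough $\delta$ and some $c>0$,
\[
\int_{r_0}^1\pi_{K,t}(r,\delta)\,dr\leq C\,2^{(h_2(\delta)+\delta\log|\cX|)K}p_*^{r_0K/D}\leq C\,2^{-2cK}.
\]
Thus $\sum_K\sum_{t<K}2^{cK}\pi_{K,t}(r,\delta)$ is integrable on $[r_0,1]$, and so is finite almost everywhere. Letting $r_0$ run through a sequence tending to $0$ completes the proof.

\end{document}
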